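\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[A Bobkov inequality for every planar density]{A Bobkov inequality for every planar density via a Lov\'asz lemma for curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every probability density in the plane and every smooth, symmetric, uniformly concave profile, we construct a perimeter for which all half-planes are isoperimetric, with that profile, among sets without closed boundary curves. The perimeter is essentially unique, and the Gaussian case is Bobkov's inequality. We determine the profiles for which closed curves can be allowed for all densities, and show that in dimension three or more only the parabola works for all densities. The proof uses a discrete Bellman function, which extends Lov\'asz's lemma on $j$-edges from lines to curves.
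\end{abstract}
\maketitle

\section{Bobkov's inequality for a planar density}
Let $\gamma^n$ be the standard Gaussian measure on $\R^n$, let $\varphi$ and $\Phi$ be the density and the distribution function of $\gamma=\gamma^1$, and let $I=\varphi\circ\Phi^{-1}$. For a $C^1$ function $f:\R\to(0,1)$, Bobkov's inequality~\cite{Bob} reads
\begin{align}\label{bob}
\int_\R\sqrt{I^2(f)+(f')^2}\,d\gamma\ \ge\ I\Big(\int_\R f\,d\gamma\Big).
\end{align}
The left-hand side is the Gaussian length of the graph of $\Phi^{-1}(f)$, and $\int f\,d\gamma$ is the Gaussian area below it. So \eqref{bob} says that every line is a shortest graph for its area. By tensorization it implies the Gaussian isoperimetric inequality \cite{Bor,ST}. Barthe and Ivanisvili~\cite{BI} proved \eqref{bob} by dynamic programming. Their Bellman function is the length of the half-line which ends at the current point of the graph and has below it the area accumulated so far. They verify the Hamilton--Jacobi--Bellman equation by computing Gaussian integrals, but such a half-line can be drawn for any measure. This suggests a question: \emph{for which measures, and which notions of length, are all lines optimal?}

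This is an isoperimetric counterpart of Hilbert's fourth problem, which asks for the metrics whose geodesics are lines, and which Busemann and Pogorelov treated by Crofton formulas~\cite{Pog}. For the Euclidean distance, extremality of half-spaces is restrictive: Bobkov and Houdr\'e~\cite{BH} used it to characterize Gaussian measures among powers of a measure on the line. For some other weights, half-spaces in particular directions are known to be optimal \cite{BCM,MR,Ros}. We show that in the plane every density works, in all directions, once the length is chosen correctly.

A \emph{profile} is a function $J\in C[0,1]\cap C^2(0,1)$ with $J(0)=0$, $J(1-v)=J(v)$ and $J''<0$, such that $J''$ has a limit in $[-\infty,0)$ at $0$. In particular $\inf|J''|>0$. Examples are $I$, $v(1-v)$ and $\sqrt{v(1-v)}$. The letter $\mu$ always denotes a probability measure with a Borel density $\rho$. In the plane, let $\alpha(x,y)$ be the $\mu$-measure of the half-plane on the left of the line from $x$ to $y$. We define the length of a curve $\Gamma$ by
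\begin{align}\label{L}
L_{\mu,J}(\Gamma)=\frac14\iint \#\big([x,y]\cap\Gamma\big)\,\big|J''(\alpha(x,y))\big|\,d\mu(x)\,d\mu(y).
\end{align}
A \emph{regular set} is an open set with $C^1$ boundary. Each component of its boundary is a simple curve which is either closed or \emph{infinite}, that is, goes to infinity at both ends.

\begin{theorem}\label{main}
Let $\mu$ be a probability measure with a density on $\R^2$ and let $J$ be a profile. If $E$ is regular and $\partial E$ has no closed component, then
\begin{align}\label{iso}
L_{\mu,J}(\partial E)\ \ge\ J(\mu(E)).
\end{align}
Every half-plane gives equality. If $\rho>0$ almost everywhere, no other such set with $0<\mu(E)<1$ does.
\end{theorem}

To compare this with \eqref{bob}, write $x=z-su$ and $y=z+s'u$ with $z\in\Gamma$, $|u|=1$ and $s,s'>0$. The Jacobian is $(s+s')|u\cdot\nu|$, where $\nu$ is the unit normal of $\Gamma$. By the area formula $L_{\mu,J}(\Gamma)=\int_\Gamma F_{\mu,J}(z,\nu)\,d\mathcal H^1(z)$, where
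\begin{align}\label{F}
F_{\mu,J}(z,\nu)=\frac14\int_{S^1}|u\cdot\nu|\,\big|J''(\alpha(z,z+u))\big|\int_0^\infty\!\!\int_0^\infty(s+s')\rho(z-su)\rho(z+s'u)\,ds\,ds'\,du .
\end{align}
Take $\mu=\gamma^2$, $J=I$ and $z=tu+ru^\perp$. The inner double integral equals $\varphi(r)^2\varphi(t)$, and $|I''(\alpha)|=1/I(\alpha)=1/\varphi(r)$. Hence $F_{\gamma^2,I}(z,\nu)=\rho(z)|\nu|$, and \eqref{iso} for subgraphs is exactly \eqref{bob}. For $J(v)=v(1-v)$ the inequality is elementary, since a segment with exactly one end in $E$ meets $\partial E$. For other profiles it depends on the topology of the boundary, as the next result shows.

\begin{theorem}\label{closed}
Let $J$ be a profile. Inequality \eqref{iso} holds for all $\mu$ with a density on $\R^2$ and all regular sets $E$ if and only if
\begin{align}\label{U}
\int_0^a s\,|J''(s)|\,ds\ \le\ \int_0^a s\,|J''(x-s)|\,ds\qquad\text{whenever } 0<2a\le x<1 .
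\end{align}
\end{theorem}

Condition \eqref{U} holds if $|J''|$ is nondecreasing on $(0,\frac12]$. It fails if $|J''(0+)|=\infty$, as one sees by letting $a\to0$; in particular it fails for $I$. Thus Bobkov's inequality extends to all planar densities, while the Gaussian isoperimetric inequality for arbitrary sets does not.

There is no freedom in the definition \eqref{L}. By a \emph{perimeter} on $\R^n$ we mean a functional $P_F(E)=\int_{\partial E}F(z,\nu)\,d\mathcal H^{n-1}$, where $F:\R^n\times\R^n\to[0,\infty]$ is Borel, and is even, convex and positively homogeneous in $\nu$. It is \emph{adapted to $(\mu,J)$} if $P_F(E)\ge J(\mu(E))$ whenever $E$ is the subgraph of a $C^1$ function in some orthonormal coordinates, with equality for all half-spaces.

\begin{theorem}\label{converse}
Let $J$ be a profile.
\begin{enumerate}
\item If $n=2$ and $P_F$ is adapted to $(\mu,J)$, then $F(z,\cdot)=F_{\mu,J}(z,\cdot)$ for almost every $z$.
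\item If $n\ge3$, then every $\mu$ with a density on $\R^n$ has an adapted perimeter if and only if $J(v)=c\,v(1-v)$ for some $c>0$.
\end{enumerate}
\end{theorem}

The inequalities come from a statement about finite sets. Let $S$ consist of $N\ge2$ points of the plane, no three on a line. A segment with both ends in $S$ is an \emph{edge}, and the line containing it is a \emph{wall}. An oriented edge is a \emph{$j$-edge} if exactly $j$ points of $S$ lie strictly on its left. Let $c_j(\Gamma)$ be the total number of crossings of $\Gamma$ with the $j$-edges, and put
\[
G_j(k)=\min(j+1,\ N-1-j,\ k,\ N-k),\qquad 0\le j\le N-2 .
\]
Lov\'asz's lemma \cite{Lov,ELSS} says that a line which avoids $S$ and has $k$ points on one side satisfies $c_j=2G_j(k)$. For algebraic curves, upper bounds on $c_j$ were obtained by Leroux and Rademacher~\cite{LR}. We prove sharp lower bounds, which we have not found in the literature. Call a piecewise $C^1$ curve \emph{generic} if it avoids $S$ and the intersections of walls, and meets the walls only transversally and not at its corners.

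\begin{theorem}\label{discrete}
Let $\Gamma$ be a generic simple $C^1$ curve, infinite or closed, with $k$ points of $S$ on one side.
\begin{enumerate}
\item If $\Gamma$ is infinite, then $c_j(\Gamma)\ge2G_j(k)$ for every $j$.
\item If $\Gamma$ is closed, then $\sum_{j=r}^{N-2-r}c_j(\Gamma)\ge\sum_{j=r}^{N-2-r}2G_j(k)$ for every integer $0\le r\le\frac N2-1$. In particular, for even $N$, the curve crosses the unoriented halving edges at least $\min(k,N-k)$ times.
\end{enumerate}
\end{theorem}

Assertion (1) is false for closed curves: a small circle around a point of $S$ interior to the convex hull meets no $0$-edge.

Section~\ref{proof} proves the inequalities, first for point sets and then for measures. Section~\ref{conv} proves Theorem~\ref{converse} and the necessity of \eqref{U}. The last section explains where formula \eqref{L} comes from.

\section{The proof: a discrete Bellman function}\label{proof}
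Write $e_\theta=(\cos\theta,\sin\theta)$. Let $G(0),\dots,G(N)$ be a concave sequence with $G(0)=0$ and $G(N-k)=G(k)$. Put
\[
D(j)=G(j+1)-G(j),\qquad w_j=\tfrac12\big(D(j)-D(j+1)\big)\ge0 .
\]
Then $D$ is nonincreasing, $D(N-1-j)=-D(j)$ and $w_{N-2-j}=w_j$. The \emph{cost} of a curve is $\ell(\Gamma)=\frac12\sum_jw_jc_j(\Gamma)$, so that each crossing of an unoriented edge with $j$ points on one side costs $w_j$. For $G=G_j$ we have $\ell=c_j/2$. The sequences $G_j$ span the symmetric sequences vanishing at $0$, so Lov\'asz's lemma takes the form
\begin{align}\label{lovasz}
\text{a line avoiding $S$, with $k$ points on one side, has cost $G(k)$.}
\end{align}
For completeness we recall the classical proof. Take the line vertical, with $k$ points on its left. The set of the $j+1$ points $p$ with the largest $p\cdot e_{\theta+\pi/2}$ changes exactly when $e_\theta$ is the direction of a $j$-edge, and then the tail of the edge replaces its head. As $\theta$ goes from $-\pi/2$ to $\pi/2$, the number of members of this set on the left of the line grows from $(j+1+k-N)_+$ to $\min(j+1,k)$, by one for each $j$-edge crossing from left to right. The difference is $G_j(k)$. The other half-turn counts the opposite crossings.

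Let $z(t)$ be a path avoiding $S$. A \emph{branch} is a continuous determination of $\arg(p-z(t))$ for some $p\in S$. Sorting all the branches gives continuous functions
\[
\dots\le\theta_i(t)\le\theta_{i+1}(t)\le\dots,\qquad\theta_{i+N}=\theta_i+2\pi\qquad(i\in\mathbb Z).
\]
After a closed path the sorted sequence returns to itself up to a shift. A shift by one raises $\theta_1+\dots+\theta_N$ by $2\pi$, and this sum differs by a constant from a sum of branches, one for each point. Therefore
\begin{align}\label{shift}
\text{a closed path changes $\theta_i$ into $\theta_{i+\sigma}$,}
\end{align}
where $\sigma$ is the sum of its winding numbers around the points of $S$. Put
\[
\alpha_i(t)=\#\{j>i:\ \theta_j(t)<\theta_i(t)+\pi\}\in\{0,\dots,N-1\}.
\]
Call $t$ \emph{ordinary} if $z(t)$ is on no wall. The $\theta_i(t)$ are then distinct, and we define the Bellman function
\[
M_i(t)=\text{the cost of the ray } z(t)+\R_+e_\theta,\qquad\theta_i(t)<\theta<\theta_{i+1}(t).
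\]
Whether a ray meets a given edge is a locally constant property, as long as the ray avoids $S$ and its origin is not on that edge. Hence $M_i(t)$ does not depend on $\theta$ and is locally constant in $t$. Also $M_{i+N}=M_i$.

\begin{lemma}\label{HJB}
Along a generic curve, for all $i$ and all ordinary times $s\le t$,
\begin{align}
M_{i-1}(t)-M_i(t)&=D(\alpha_i(t)),\label{My}\\
|M_i(t)-M_i(s)|&\le\ell\big(z([s,t])\big).\label{Mt}
\end{align}
\end{lemma}

\begin{proof}
Turn the full line through $z(t)$ with direction $e_\theta$. When $\theta$ passes $\theta_i(t)$, the number of points on its left falls from $\alpha_i(t)+1$ to $\alpha_i(t)$. By \eqref{lovasz} its cost falls by $D(\alpha_i(t))$. The backward ray meets no point of $S$ at that moment, so its cost is unchanged. This gives \eqref{My}.

For \eqref{Mt} it suffices to bound the jump of $M_i$ at a time $t_0$ when the curve crosses the wall of an edge $[p,q]$. Suppose first that $\theta_i(t_0)<\theta_{i+1}(t_0)$. Then one direction $\theta$ serves for all times near $t_0$. The ray can gain or lose only the edge $[p,q]$, and only if $z(t_0)\in[p,q]$, in which case the curve pays for that edge.

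Suppose now that $\theta_i(t_0)=\theta_{i+1}(t_0)$. Then $z(t_0)\notin[p,q]$. Since $z(t_0)$ is on only one wall, it is on no edge, and $\theta_{i-1}(t_0)<\theta_i(t_0)$. By the first case $M_{i-1}$ does not jump. No two of the angles differ by $\pi$ at time $t_0$, so $\alpha_i$ does not jump. By \eqref{My}, neither does $M_i$.
\end{proof}

For infinite curves only the values of $M_0$ at the two ends are needed.

\begin{lemma}\label{infinite}
If $\Gamma$ is a generic simple infinite $C^1$ curve with $k$ points on its left, then $\ell(\Gamma)\ge G(k)$.
\end{lemma}

\begin{proof}
Take an open disc $B\supset S$ and ordinary times $t_-<t_+$ such that $z(t)\notin\overline B$ outside $(t_-,t_+)$. Seen from a point outside $\overline B$, exactly one gap $(\theta_i,\theta_{i+1})$, with $i$ taken modulo $N$, is longer than $\pi$. We call it the outer gap. It contains a ray which misses $B$, so its cost is zero. Label the angles so that the outer gap has index $0$ at time $t_-$. Then $M_0(t_-)=0$.

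Close the arc $z([t_-,t_+])$ by a path outside $\overline B$. Along this path the outer gap keeps its index. Inside $B$ the resulting loop coincides with $\Gamma$, so its winding number differs there by a constant from the indicator function of the left side of $\Gamma$. Thus $\sigma\equiv k\pmod N$ in \eqref{shift}, and the outer gap has index $-k$ at time $t_+$. It follows that $M_{-k}(t_+)=0$ and $\alpha_{r-k}(t_+)=N-r$ for $1\le r\le N$. By \eqref{My},
\[
M_0(t_+)=-\sum_{r=1}^kD(N-r)=\sum_{r=0}^{k-1}D(r)=G(k),
\]
and \eqref{Mt} finishes the proof.
\end{proof}

A closed curve has no ends. Instead we change the index $i$ at suitable points of its convex hull. This replaces the points outside the curve by points on a circle. Given $m$ points of the unit circle, no two equal or antipodal, call the \emph{score} of the point $e_\beta$ the number of the given points with argument in $(\beta,\beta+\pi)$.

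\begin{lemma}\label{loop}
Let $\Gamma$ be a generic simple closed $C^1$ curve with $m\ge1$ points of $S$ outside. Then there are $m$ points of the circle, no two equal or antipodal, whose scores $\kappa_1,\dots,\kappa_m$ satisfy
$\ell(\Gamma)\ge\sum_{i=1}^mD(\kappa_i)$.
\end{lemma}

\begin{proof}
Passing to a fine inscribed polygon with vertices off the walls, we may assume that $\Gamma$ is a generic simple polygon. Parametrize it counterclockwise with period $1$. By \eqref{shift},
\begin{align}\label{period}
\theta_{i+m}(t+1)=\theta_i(t)+2\pi,\qquad M_{i+m}(t+1)=M_i(t).
\end{align}
For any ordinary times $t_1\le\dots\le t_m\le t_{m+1}=t_1+1$, Lemma~\ref{HJB} and \eqref{period} give
\begin{align}\label{stairs}
\ell(\Gamma)\ge\sum_{i=1}^m\big(M_i(t_{i+1})-M_i(t_i)\big)=\sum_{i=1}^m\big(M_{i-1}(t_i)-M_i(t_i)\big)=\sum_{i=1}^mD(\alpha_i(t_i)).
\end{align}

We now choose the times. Consider the supporting line with direction $e_\theta$ which has $\Gamma$ on its right. A simple polygon visits the vertices of its convex hull in their cyclic order. So there is a nondecreasing right-continuous step function $\tau$, with $\tau(\theta+2\pi)=\tau(\theta)+1$, such that $z(\tau(\theta))$ and $z(\tau(\theta-))$ are vertices lying on this line. We claim that, with $s=\tau(\theta)$ and $s'=\tau((\theta+\pi)-)$,
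\begin{align}\label{strip}
\theta_j(s)<\theta+\pi\quad\Longrightarrow\quad\theta_j(s')<\theta+\pi .
\end{align}

It is enough to prove the same implication for each branch $\vartheta$, because then the last index $j$ with $\theta_j<\theta+\pi$ cannot be smaller at time $s'$ than at time $s$. Rotate so that $\theta=0$. The simple arc $z([s,s'])$ lies in a horizontal strip and goes from its top line to its bottom line. Let $\vartheta$ belong to the point $p$, and let $\vartheta(s)<\pi$. In each of the following cases this assumption forces the integer $l$ to be at most $0$.
\begin{itemize}
\item If $p$ is on or above the top line, then $\vartheta$ stays in an interval $[2\pi l,2\pi l+\pi]$ and ends in its interior.
\item If $p$ is on or below the bottom line, then $\vartheta$ stays in an interval $[2\pi l-\pi,2\pi l]$.
\item If $p$ is inside the strip, then $\vartheta(s)\in(2\pi l-\pi,2\pi l)$. Extend the arc by two vertical rays outside the strip. The extended curve is simple, so the total increment of $\vartheta$ along it is $\pm\pi$; to see this, close it by a large half-circle and use the winding numbers of a Jordan curve. Thus $\vartheta$ starts from $2\pi l-\pi/2$ and tends to $2\pi l+\pi/2$ or $2\pi l-3\pi/2$. On the two rays it avoids the multiples of $\pi$. Hence $\vartheta(s')<2\pi l+\pi$.
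\end{itemize}
In all cases $\vartheta(s')<\pi$, which proves \eqref{strip}.

The function $A(\theta)=\max\{i:\theta_i(\tau(\theta))\le\theta\}$ is a right-continuous step function, and $A(\theta+2\pi)=A(\theta)+m$ by \eqref{period}. Define
\[
\beta_i=\min\{\theta:A(\theta)\ge i\},\qquad t_i=\tau(\beta_i).
\]
Both sequences are nondecreasing, $\beta_{i+m}=\beta_i+2\pi$, $t_{i+m}=t_i+1$, and $\theta_i(t_i)\le\beta_i$. If $j$ is counted in $\alpha_i(t_i)$, then $\theta_j(t_i)<\beta_i+\pi$. By \eqref{strip}, $A(\theta)\ge j$ for $\theta$ slightly smaller than $\beta_i+\pi$, so $\beta_j<\beta_i+\pi$. Therefore
\[
\alpha_i(t_i)\le\#\{j>i:\ \beta_j<\beta_i+\pi\}.
\]
A small periodic perturbation makes the $\beta_i$ strictly increasing, with no two differing by $\pi$, and does not decrease the right-hand side. That side is then the score of $e_{\beta_i}$. Since $D$ is nonincreasing, \eqref{stairs} gives the result.
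\end{proof}

\begin{lemma}\label{circle}
Let $1\le m\le N$ and $g(r)=D(r)+D(m-1-r)$. Suppose that
\begin{align}\label{Ud}
g(0)+\dots+g(d-1)\le d\,g(r)\qquad\text{whenever } 1\le d\le r\le m-1-d .
\end{align}
Then the scores of any $m$ points of the circle, no two equal or antipodal, satisfy $\sum_iD(\kappa_i)\ge G(m)$.
\end{lemma}

\begin{proof}
Let the points be $e_{\beta_i}$, and let $b(\theta)$ be the number of them with argument in $(\theta,\theta+\pi]$. Since $b(\theta)+b(\theta+\pi)=m$ and $b$ moves by unit steps, its range is $\{d,\dots,m-d\}$ for some $d$. It steps down from $\kappa_i+1$ to $\kappa_i$ at $\beta_i$, and up from $m-1-\kappa_i$ to $m-\kappa_i$ at $\beta_i+\pi$. In one period each level is crossed equally often in both directions. So the lists $(\kappa_i)$ and $(m-1-\kappa_i)$ agree up to order. They contain each of $d,\dots,m-1-d$, and $2d$ further entries from the same range. By \eqref{Ud} and the symmetry of $g$,
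\[
2\sum_iD(\kappa_i)=\sum_ig(\kappa_i)\ge\sum_{r=d}^{m-1-d}g(r)+2\sum_{r=0}^{d-1}g(r)=\sum_{r=0}^{m-1}g(r)=2G(m).\qedhere
\]
\end{proof}

\subsection{The proof for point sets}
Theorem~\ref{discrete}(1) is Lemma~\ref{infinite} with $G=G_j$. For (2) take $G=\sum_{j=r}^{N-2-r}G_j$, so that $w_j$ is the indicator of $r\le j\le N-2-r$. Let $m$ be the number of points outside $\Gamma$. Then $G(m)=G(k)$, and we may assume $m\ge1$. If $s\le m-2-s$, then $m-2-s$ lies between $s$ and $N-2-s$, so
\[
g(s+1)-g(s)=2(w_{m-2-s}-w_s)\ge0 .
\]
Thus $g$ is symmetric and nondecreasing up to its midpoint, which implies \eqref{Ud}. Lemmas~\ref{loop} and~\ref{circle} give $\ell(\Gamma)\ge G(k)$, and this is (2). The statement about halving edges is the case $r=\frac N2-1$, where each edge is counted with both orientations. \qed

\subsection{The proof for measures}\label{measures}
We prove \eqref{iso} under the assumptions of Theorem~\ref{main}, and for all regular sets under \eqref{U}.

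First we rewrite \eqref{U}. Fix $x\in(0,1)$ and put
\begin{align}\label{h}
h(a)=J(a)+J(x)-J(x-a),\qquad h'(a)=J'(a)+J'(x-a)=h'(x-a).
\end{align}
Integration by parts shows that the right side of \eqref{U} minus the left side is $ah'(a)-h(a)$. So \eqref{U} says that $h(a)/a$ is nondecreasing on $(0,x/2]$, and it implies $h'(a)\ge h(\delta)/\delta$ for $0<\delta\le a\le x-\delta$. If $G(k)=J(k/N)$ and $x=m/N$, then $g(r)=h(\frac{r+1}N)-h(\frac rN)$. Taking $\delta=d/N$ we obtain \eqref{Ud} for $m<N$. For $m=N$ it is trivial, since $g=0$.

Let $E$ be bounded by a single curve $\Gamma$, which is allowed to be closed if \eqref{U} holds. Since $\inf|J''|>0$, we may assume that
\begin{align}\label{finite}
\iint\#([x,y]\cap\Gamma)\,d\mu(x)\,d\mu(y)<\infty .
\end{align}
Let $S$ consist of $N$ independent points with law $\mu$. Almost surely no three are collinear and $\Gamma$ is generic. Indeed $\Gamma$ is a null set; its tangent lines form a null set of lines, by Sard's theorem in each direction; and a wall almost surely avoids the countably many points where $\Gamma$ meets a wall spanned by two other points. With $G(k)=J(k/N)$, Lemmas~\ref{infinite}--\ref{circle} give
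\begin{align}\label{sample}
\ell(\Gamma)\ge G\big(\#(S\cap E)\big),
\end{align}
with equality if $\Gamma$ is a line.

Now take expectations, as is usual for random $j$-edges \cite{BS,WW}. Let $J_N(v)=\sum_kG(k)\binom Nkv^k(1-v)^{N-k}$ be the Bernstein polynomial of $J$. The right side of \eqref{sample} has mean $J_N(\mu(E))$. Given two points $x,y$ of $S$, the number of the others on their left is binomial with parameters $N-2$ and $\alpha(x,y)$. Since
\[
-J_N''(\alpha)=N(N-1)\sum_j2w_j\binom{N-2}j\alpha^j(1-\alpha)^{N-2-j},
\]
the left side has mean $L_{\mu,J_N}(\Gamma)$. Hence $L_{\mu,J_N}(\Gamma)\ge J_N(\mu(E))$, with equality for lines.

If $J''(0+)$ is finite, as it is under \eqref{U}, then $J\in C^2[0,1]$ and $J_N\to J$ in $C^2[0,1]$. By \eqref{finite} we can pass to the limit. Otherwise apply the result to the profile whose second derivative is $-\min(|J''|,K)$, and let $K\to\infty$. Both sides converge monotonically, because $J(v)=\int_0^1(\min(v,s)-vs)|J''(s)|\,ds$. This proves \eqref{iso} for one curve, and the equality for half-planes.

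Finally, let $\partial E$ have components $\Gamma_1,\Gamma_2,\dots$, and let $E_i$ be the side of $\Gamma_i$ which does not contain a fixed point off $\partial E$. The family $(E_i)$ is locally finite. Up to a null set, $E$ or its complement is $E_1\triangle E_2\triangle\cdots$. For any Borel sets $A,B$,
\[
J(\mu(A\triangle B))\le J(\mu(A))+J(\mu(B)).
\]
Indeed, taking complements we may assume $\mu(A),\mu(B)\le\frac12$, and $J(\min(\cdot,\frac12))$ is nondecreasing and subadditive. Therefore $J(\mu(E))\le\sum_iJ(\mu(E_i))\le\sum_iL_{\mu,J}(\Gamma_i)=L_{\mu,J}(\partial E)$. \qed

\subsection{Optimizers}
Let $E$ be as in Theorem~\ref{main}, let $X,Y$ be independent with law $\mu$, and let $Z=\#([X,Y]\cap\partial E)$. For the profile $v(1-v)$ the two sides of \eqref{iso} are $\frac12\mathbb EZ$ and $\frac12\mathbb P(Z\text{ is odd})$. Their difference is at least $\mathbb P(Z\ge2)$. If $0<2\varepsilon<\inf|J''|$, then $J-\varepsilon v(1-v)$ is a profile, and both sides of \eqref{iso} are additive in the profile. Consequently
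\begin{align}\label{remainder}
L_{\mu,J}(\partial E)-J(\mu(E))\ \ge\ \tfrac12\inf|J''|\cdot\mathbb P(Z\ge2).
\end{align}
Suppose that $\rho>0$ almost everywhere, that $0<\mu(E)<1$, and that equality holds in \eqref{iso}. If $E$ or its exterior were not convex, an open set of segments would have $Z\ge2$, contrary to \eqref{remainder}. So both are convex, and $E$ is a half-plane. This completes the proof of Theorem~\ref{main}. Subtracting $\varepsilon v(1-v)$ does not affect \eqref{U}, so under \eqref{U} the same conclusions hold for all regular sets.

\section{The converse: the Euler--Lagrange equation}\label{conv}
Let $P_F$ be adapted to $(\mu,J)$ on $\R^n$. The coarea formula and the equality for half-spaces give, for $\nu\ne0$,
\begin{align}\label{slab}
\int_{\{r_1<z\cdot\nu<r_2\}}F(z,\nu)\,dz=\int_{r_1}^{r_2}J\big(\mu\{z\cdot\nu<r\}\big)\,dr .
\end{align}
Applying this to the vectors of a basis, we see that $F(z,\cdot)$ is a finite seminorm for almost every $z$, with a locally integrable Lipschitz constant. Put $U_\nu(z)=\mu\{y:y\cdot\nu<z\cdot\nu\}$. Under $\mu$ this function is uniformly distributed on $[0,1]$.

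\begin{lemma}\label{EL}
For almost every $\nu$ and every $\psi\in C^1_c(\R^n)$,
\begin{align}\label{ELeq}
\int\nabla_\nu F(z,\nu)\cdot\nabla\psi(z)\,dz=-\int\psi\,J'(U_\nu)\,d\mu .
\end{align}
\end{lemma}

\begin{proof}
Since $J'$ is decreasing and integrable, $J(\mu(A))\ge\int_AJ'(U_\nu)\,d\mu$ for every Borel set $A$, with equality for $A=\{z\cdot\nu<r\}$. For small $|\varepsilon|$ the sets $A_r=\{z\cdot\nu+\varepsilon\psi<r\}$ are subgraphs. Hence $P_F(A_r)\ge\int_{A_r}J'(U_\nu)\,d\mu$, with equality when $\varepsilon=0$. Subtract the equality and integrate in $r$. The coarea formula gives
\[
\int\big(F(z,\nu+\varepsilon\nabla\psi)-F(z,\nu)\big)\,dz\ \ge\ -\varepsilon\int\psi\,J'(U_\nu)\,d\mu .
\]
By Fubini's theorem, almost every $\nu$ is a point of differentiability of $F(z,\cdot)$ for almost every $z$. For such $\nu$, divide by $\varepsilon$ and let $\varepsilon\to0$ from both sides.
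\end{proof}

\subsection{Uniqueness in the plane}
By Theorem~\ref{main}, $F_{\mu,J}$ defines an adapted perimeter. Let $F_1,F_2$ both define adapted perimeters, and regard them as functions of $(z,\theta)$ by setting $\nu=e_\theta$. Put $u=e_{\theta+\pi/2}$. By convexity, $W_i=F_i+\partial_\theta^2F_i$ is a nonnegative Radon measure on $\R^2\times S^1$. We have $\nabla_\nu F_i=F_i\,e_\theta+(\partial_\theta F_i)u$, so $\partial_\theta\nabla_\nu F_i=W_i\,u$ in the sense of distributions. The right side of \eqref{ELeq} is the same for $F_1$ and $F_2$. Differentiating in $\theta$, we find that $W=W_1-W_2$ satisfies $u\cdot\nabla_zW=0$. Thus $W$, and with it $|W|$, is invariant under the flow $(z,\theta)\mapsto(z+su,\theta)$.

Let $B_R$ be the centered disc of radius $R$. By \eqref{slab}, dominated convergence and $J(0)=J(1)=0$,
\[
|W|(B_R\times S^1)\le\int_0^{2\pi}\!\!\int_{B_R}(F_1+F_2)\,dz\,d\theta\le2\int_0^{2\pi}\!\!\int_{-R}^RJ\big(\mu\{z\cdot e_\theta<r\}\big)\,dr\,d\theta=o(R).
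\]
The images of $B_r\times S^1$ at times $0,3r,6r,\dots$ are disjoint. If $|W|(B_r\times S^1)$ were positive for some $r$, the left side would grow at least linearly in $R$. Hence $W=0$. So for almost every $z$ the function $F_1-F_2$ is linear in $\nu$. It is also even, so it vanishes. This proves Theorem~\ref{converse}(1). \qed

\subsection{Necessity of the condition on the profile}
We finish the proof of Theorem~\ref{closed}. Fix $0<a<b$ with $x=a+b<1$, and let $h$ be as in \eqref{h}. Let $\omega=\omega_1+\omega_2$, where $\omega_1$ is uniform of mass $2a$ on the annulus $1<|y|<2$, and $\omega_2$ is uniform of mass $b-a$ on a sector of this annulus with small opening $\eta$. Let $\mu=\omega+\lambda$, where $\lambda$ is uniform of mass $1-x$ on $B_\varepsilon$. Take $E=B_r$ with any $r\in(\varepsilon,2\varepsilon)$, so that $J(\mu(E))=J(x)$.

We compute the limit of \eqref{L} as $\varepsilon\to0$. Segments with both ends in $B_\varepsilon$ do not meet $\partial E$. Segments with both ends in the annulus meet it at most twice, and with probability tending to zero. When they do, $\alpha\in[a/2,1-a/2]$ for small $\varepsilon$, so their contribution tends to zero. A segment from $z\in B_\varepsilon$ to a point $y$ of the annulus meets $\partial E$ once. The $\omega$-measure on its left tends uniformly to $V(y)$, the $\omega$-measure on the left of the line from $0$ to $y$. For fixed $y$, the $\lambda$-measure on its left is distributed under $\lambda(dz)$ as Lebesgue measure on $[0,1-x]$. Hence
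\[
L_{\mu,J}(\partial E)\ \longrightarrow\ \frac12\int\big(J'(V)-J'(V+1-x)\big)\,d\omega=\frac12\int h'(V)\,d\omega .
\]
Here $a\le V\le b$. Under $\omega_2$ the function $V$ is distributed as Lebesgue measure on $[a,b]$. Under $\omega_1$ it equals $a$ or $b$ outside a set of mass $O(\eta)$. Since $h'(a)=h'(b)$ and $h(a)+h(b)=2J(x)$, the last expression tends, as $\eta\to0$, to
\[
ah'(a)+\tfrac12\big(h(b)-h(a)\big)=J(x)+ah'(a)-h(a).
\]
So \eqref{iso} for these examples forces $ah'(a)\ge h(a)$ for $a<x/2$, and by continuity for $a=x/2$. This is \eqref{U}. \qed

\subsection{Higher dimensions}
We prove Theorem~\ref{converse}(2). If $J(v)=c\,v(1-v)$, then $\frac c2\iint\#([x,y]\cap\partial E)\,d\mu\,d\mu$ is a perimeter by the area formula. It is at least $c\,\mu(E)(1-\mu(E))$, with equality for half-spaces.

Conversely, take affinely independent points $z_1,\dots,z_4$; this is where $n\ge3$ is used. Take masses $m_i>0$ with sum $1$, spread $m_i$ uniformly on the ball of radius $\varepsilon$ around $z_i$, and call the resulting measure $\mu_\varepsilon$. Suppose that $F_\varepsilon$ defines a perimeter adapted to $(\mu_\varepsilon,J)$. Let $B$ be a closed ball containing all the supports. By \eqref{slab}, $F_\varepsilon(z,\nu)=0$ for almost every $z$ with $z\cdot\nu>\max_{y\in B}y\cdot\nu$. Using a countable dense set of $\nu$, we get $F_\varepsilon(z,\cdot)=0$ for almost every $z\notin B$.

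Fix $\xi\in\R^n$ such that the numbers $\xi_i=\xi\cdot z_i$ are distinct, and put
\[
\Theta_\varepsilon(\nu)=\int e^{\xi\cdot z}F_\varepsilon(z,\nu)\,dz,\qquad T_\varepsilon(\nu)=\int F_\varepsilon(z,\nu)\,dz,\qquad C=\max_{z\in B}e^{\xi\cdot z}.
\]
Both $\Theta_\varepsilon$ and $CT_\varepsilon-\Theta_\varepsilon$ are seminorms. By \eqref{slab}, $T_\varepsilon(\nu)\to T(\nu)=\int_\R J\big(\sum_{z_i\cdot\nu<r}m_i\big)\,dr$. The function $T$ is linear on each of the $24$ open cones on which the order of the numbers $z_i\cdot\nu$ is fixed. Along a sequence $\varepsilon\to0$, the $\Theta_\varepsilon$ converge locally uniformly to a function $\Theta$ such that $\Theta$ and $CT-\Theta$ are convex. So $\Theta$ is also linear on each cone.

Apply Lemma~\ref{EL} with $\psi=e^{\xi\cdot z}$ near $B$. Gradients of convex functions converge wherever the limit is differentiable, so on each cone
\begin{align}\label{cone}
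\xi\cdot\nabla\Theta=-\sum_ie^{\xi_i}\,\Delta_iJ(s_i),\qquad\Delta_iJ(s):=J(s+m_i)-J(s),
\end{align}
where $s_i$ is the total mass of the points which precede $z_i$ in increasing order of $z\cdot\nu$. Pass from an order $(\dots i,j\dots)$ to the order $(\dots j,i\dots)$, and let $s$ be the mass preceding the pair. Since $\Theta$ is continuous, the jump of $\nabla\Theta$ is parallel to $z_i-z_j$. By \eqref{cone} it equals
\[
-\lambda_{ij}\,\Delta_i\Delta_jJ(s)\,(z_i-z_j),\qquad\lambda_{ij}=\frac{e^{\xi_i}-e^{\xi_j}}{\xi_i-\xi_j}.
\]
Keep $z_4$ last and go around the cycle of orders $123$, $213$, $231$, $321$, $312$, $132$, $123$. The six jumps add up to zero, that is,
\[
\Delta_1\Delta_2\Delta_3J(0)\,\big[\lambda_{12}(z_1-z_2)+\lambda_{23}(z_2-z_3)+\lambda_{31}(z_3-z_1)\big]=0 .
\]
The bracket could vanish only if $\lambda_{12}=\lambda_{23}=\lambda_{31}$, which the strict convexity of the exponential excludes. Hence $\Delta_1\Delta_2\Delta_3J(0)=0$ for all positive $m_1,m_2,m_3$ with sum less than $1$. Differentiating in $m_1$ and $m_2$ gives $J''(m_1+m_2+m_3)=J''(m_1+m_2)$. So $J''$ is constant. \qed

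\section{Concluding remarks}
Formula \eqref{L} can be found from Lemma~\ref{EL}. In the plane the lemma says that $\operatorname{div}_z\nabla_\nu F=\rho\,J'(U_\nu)$. Differentiating formally in $\theta$, we get a transport equation for $W=F+\partial_\theta^2F$ along each line:
\[
u\cdot\nabla_zW=|J''(U_\nu)|\,\rho(z)\int_\R s\,\rho(z+su)\,ds .
\]
The factor $|J''(U_\nu)|$ is constant on the line, and the rest has integral zero by antisymmetry. So there is a solution which vanishes at both ends, namely $|J''(U_\nu)|$ times the double integral in \eqref{F}. It is nonnegative for every density, and this makes $F$ convex.

The use of rays in Section~\ref{proof} is taken from~\cite{BI}. There $M(t,p,y)$ is the Gaussian length of a ray and $y$ is the area below it. Here the index $i$ plays the role of $y$: keeping $i$ fixed means that the moving ray sweeps over no points on balance. The identity $M_y=-P$ of~\cite{BI}, in which $-P=I'(\Phi(P))$ and $\Phi(P)$ is the measure below the full line, corresponds to \eqref{My}. Their Bellman inequality corresponds to \eqref{Mt}. Their restriction $0<y<\Phi(t)$ ties the argument to graphs. Letting the ray make full turns removes it, and gives the periodicity $M_{i+N}=M_i$ used in Lemmas~\ref{infinite} and~\ref{loop}.

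Theorem~\ref{closed} and Theorem~\ref{converse}(2) concern all densities at once. A particular pair can do better: $(\gamma^n,I)$ allows all sets in every dimension. We do not know whether \eqref{iso} with $J=I$ holds for all regular sets whenever $\mu$ is log-concave, nor which measures in dimension $n\ge3$ have an adapted perimeter with a profile other than the parabola.

\end{document}
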